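\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[]{On holes and small divisors in the Kantorovich problem with density constraints on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We consider optimal transportation on the circle with the density of the plan bounded by a large constant $K$.
The marginals have positive analytic densities, and the cost is generated by a coercive analytic function with negative
mixed derivative, as is the squared distance. We show that the support of the optimal plan is an annulus, possibly with holes.
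When there are no holes, its upper edge is an invariant curve of an area-preserving map.
For all $K$ outside a set of finite measure there are no holes and the boundary is analytic.
Nevertheless, for Baire generic marginals, all $K$ outside a set of finite measure are limits of values at which holes are present.
For an explicit pair of marginals, holes are present at every large rational~$K$.

\section{Introduction}

The Kantorovich problem asks for a measure $\sigma$ with prescribed projections $\mu$ and $\nu$ that minimizes
$$
I_h(\sigma)=\int h(x,y)\,\sigma(dx\,dy)
$$
for a given cost function $h$. Korman and McCann \cite{KM1}, \cite{KM2} added the requirement $\sigma\le\Phi\cdot\eta$,
where $\eta$ is a reference measure on the product space and the function $\Phi$ is called the capacity.
For Lebesgue reference measure and $C^2$ costs with invertible mixed Hessian, they proved that the solution is unique and equals
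$I_W\Phi\cdot\eta$ for some set $W$. Existence on general spaces is proved in \cite{BDM}.
Popova \cite{P} obtained uniqueness and the same form of the solution when $\eta$ is a product of non-atomic measures
and $h$ is a Borel function that agrees with no sum $u(x)+v(y)$ on a set of positive measure.

These theorems reduce the problem to finding $W$, and both \cite{KM1} and \cite{P} ask what this set and its boundary look like.
For continuous positive data satisfying a strict feasibility condition, Korman, McCann and Seis \cite{KMS} described $W$
by means of integrable dual potentials. They asked how regular the potentials and $\partial W$ are.
Explicit solutions are known for special data, see \cite{KM1}, \cite{KM2}, \cite{BBLT}.
In particular, for uniform marginals on the circle, a constant capacity and the squared distance, $W$ is a diagonal strip
\cite[Example 1.3]{KM1}. On an interval, the simulations in \cite{KM2} show holes in $W$.
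By contrast, when the density is penalized quadratically, the sections of the support are convex for the quadratic cost
on convex domains, see \cite{GN}.

Here we show that the topology of $W$ depends on the arithmetic of the capacity.
We work on the circle, with Lebesgue reference measure, a large constant capacity $K$, and a cost generated by
a coercive analytic function with negative mixed derivative.
For positive Lipschitz marginal densities $f$ and $g$, we prove that the support of the optimal plan is a closed annulus
from which an open set, the union of its holes, has been removed. If there are no holes, the upper edge of the annulus is invariant under
the area-preserving map
\begin{equation}\label{map}
(x,y)\mapsto(x',y'),\qquad x'=x+\frac{g(y)}{K},\quad y'=y+\frac{f(x')}{K}.
\end{equation}
For analytic $f$ and $g$ we draw two opposite conclusions from this.
First, for all $K$ outside a set of finite measure there are no holes, and the boundary and the potentials are analytic.
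Second, for generic analytic $f$ and $g$ this behaviour is unstable: the capacities with holes form an open set of finite measure
whose \emph{boundary} has a complement of finite measure. Thus most large capacities are values at which the topology of the support changes.
For instance, if
$$
f(x)=1,\qquad g(y)=\frac{3}{5-4\cos2\pi y},
$$
the support has holes for every large rational $K$ and is an analytic annulus for most irrational $K$.
For analytic densities the holes have total area $O(e^{-K^\gamma})$ for every $\gamma<1$, so no expansion in powers of $1/K$ detects them.

The class of costs and the solution of the unconstrained problem are taken from Delon, Salomon and Sobolevski \cite{DSS},
who were guided by an analogy with Aubry--Mather theory. We are not aware of earlier work connecting density constraints with invariant curves.
The annuli are constructed by a KAM iteration \cite{M}. Our treatment of the linearized equations follows the idea of
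Levi and Moser \cite{LM}, and the interpolation argument for comparing two solutions is of the kind used in \cite{LGJV}.
We give the whole iteration because the frequency tends to zero, the map \eqref{map} need not have twist,
and optimality adds one more equation. The destruction of resonant curves goes back to Poincar\'e.

Section 2 contains the main theorems. The statements about the map \eqref{map} on which they rely are proved in Section 3.
That section ends with examples showing that the exponent $\gamma$ cannot exceed $1$ and that $C^1$ densities may produce holes for all large $K$.

\section{The support of an optimal solution to the Kantorovich problem with density constraints on the circle}

Let $\T=\R/\mathbb Z$, and identify functions on $\T$ with $1$-periodic functions on $\R$.
Let $c\colon\R^2\to\R$ be a real analytic function such that
$$
c(x+1,y+1)=c(x,y),\qquad c_{xy}<0,\qquad c(x,y)\to+\infty\ \text{ as }|x-y|\to\infty .
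$$
The cost on $\T^2$ is $h(x,y)=\min_{k\in\mathbb Z}c(x,y+k)$. The choice $c=(x-y)^2$ gives the squared distance.
Let $\mu$ and $\nu$ be probability measures on $\T$ with densities $f$ and $g$ such that, for some integer $M$,
\begin{equation}\label{M}
1/M\le f,g\le M,\qquad \Lip f\le M,\quad \Lip g\le M .
\end{equation}
Let $\eta$ be Lebesgue measure on $\T^2$, and let $\Pi(\mu,\nu)$ be the set of measures with projections $\mu$ and $\nu$. We study the problem
\begin{equation}\label{prob}
I_h(\sigma)\to\inf,\qquad \sigma\in\Pi(\mu,\nu),\quad \sigma\le K\eta .
\end{equation}
We always write $\eps=1/K$. Lebesgue measure is denoted by $|\cdot|$, and the vertical and horizontal sections of a planar set $E$ by $E_x$ and $E^y$.

The following is a special case of results in \cite{BDM} and \cite{P}.

\begin{theorem}[\cite{BDM}, \cite{P}]{\rm (Existence and uniqueness)}\label{th_known}
Let $h$ be a bounded Borel function on $\T^2$ that agrees with no sum $u(x)+v(y)$ on a set of positive measure.
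If the problem \eqref{prob} has an admissible plan, then it has exactly one solution, and this solution has the form $\sigma_K=KI_{W_K}\cdot\eta$.
\end{theorem}

For any functions $u$ and $v$, the function $\varphi(x,y)=u(x)+v(y)-c(x,y)$ satisfies
\begin{equation}\label{rect}
\varphi(x,y)+\varphi(x',y')-\varphi(x,y')-\varphi(x',y)=\int_x^{x'}\!\!\int_y^{y'}|c_{xy}|>0
\end{equation}
whenever $x<x'$ and $y<y'$. Every planar set of positive measure contains the vertices of such a rectangle, so our cost satisfies the
hypothesis of Theorem \ref{th_known}. The plan $\mu\otimes\nu$ is admissible for $K\ge M^2$.

We shall use the usual sufficient condition for optimality. If $u,v\in C(\T)$ and the measure $KI_{\{u+v>h\}}\cdot\eta$ belongs to $\Pi(\mu,\nu)$,
then it equals $\sigma_K$, because it maximizes $\int(u+v-h)\,d\sigma$ over all measures $0\le\sigma\le K\eta$.
In this case $u$ and $v$ are called potentials. By a \emph{lift} we mean an increasing homeomorphism of $\R$ commuting with $x\mapsto x+1$.

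\begin{theorem}{\rm (Annulus with holes)}\label{th_structure}
There is a number $K_0=K_0(c,M)$ with the following property.
If \eqref{M} holds and $K\ge K_0$, then there are Lipschitz potentials $u,v$ and lifts $a,b$ with $a<b<a+1$ such that
the set $W=\{\varphi>0\}\subset\R^2$ projects onto $W_K$ and
$$
\{y=a(x)\}\cup\{y=b(x)\}\ \subset\ \overline W\ \subset\ A:=\{a(x)\le y\le b(x)\}.
$$
The function $\varphi$ vanishes on the graphs of $a$ and $b$. The lifts $a$ and $b$ depend continuously on $(K,f,g)$, with uniform convergence for all functions.
\end{theorem}

\begin{proof}
In this proof the constants depend only on $c$ and $M$, and $\eps$ is sufficiently small.

\emph{Step 1: potentials.}
We use alternating quantiles, as in the $L^1$ version of the Diliberto--Straus algorithm \cite{LC}.
Let $\psi$ be a Lipschitz function on a circle or a compact interval $J$, and let $0<m<|J|$.
For $\min\psi\le t<t'\le\max\psi$ we have $|\{t<\psi<t'\}|\ge(t'-t)/\Lip\psi$. Hence there is exactly one number $t=Q(\psi,m)$ with
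$|\{\psi<t\}|\le m\le|\{\psi\le t\}|$, and
\begin{equation}\label{quant}
|Q(\psi,m)-Q(\tilde\psi,\tilde m)|\le\sup|\psi-\tilde\psi|+|m-\tilde m|\Lip\psi .
\end{equation}
Put
$$
(\mathcal Uv)(x)=Q\bigl(h(x,\cdot)-v,\eps f(x)\bigr),\qquad (\mathcal Vu)(y)=Q\bigl(h(\cdot,y)-u,\eps g(y)\bigr),
$$
and let $L=\Lip h+1$. By \eqref{quant}, both maps are continuous in the uniform norm, and they preserve the class of
$L$-Lipschitz functions if $2LM\eps\le1$.
Apply Schauder's theorem to $v\mapsto\mathcal V\mathcal Uv-(\mathcal V\mathcal Uv)(0)$ on the set of $L$-Lipschitz functions vanishing at $0$.
We obtain $u,v$ and a number $t$ with $u=\mathcal Uv$ and $v+t=\mathcal Vu$.

All level sets of $u+v-h$ have measure zero. Therefore the sets $\{u+v>h\}$ and $\{u+v+t>h\}$ both have measure $\eps\in(0,1)$.
Since $u+v-h$ is continuous and $\T^2$ is connected, $t=0$. So
\begin{equation}\label{fixed}
u=\mathcal Uv,\qquad v=\mathcal Vu,\qquad \Lip u\le L,\quad \Lip v\le L .
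\end{equation}
For any solution of \eqref{fixed}, almost all sections of $\{u+v>h\}$ have measures $\eps f(x)$ and $\eps g(y)$, so $u$ and $v$ are potentials.
Steps 2--4 apply to any such solution.

\emph{Step 2: the sections are short.}
Let $Z=\{\varphi\ge0\}$. Then $|Z\setminus W|=0$. Since $u+v$ is bounded above by a constant, $Z$ lies in a strip $\{|x-y|\le R_0\}$.
It follows from \eqref{fixed} that all sections of $W$ have measure at most $C\eps$, and all sections of $Z$ have measure at least $\eps/M$.

Fix $(x,y')\in Z$. If $(x',y)\in Z$, $x'>x$ and $y<y'$, then \eqref{rect} gives $y\in W_x$ or $x'\in W^{y'}$.
Hence the part of $Z$ below and to the right of any point of $Z$ has area at most $C\eps^2$.
The same holds for the part above and to the left.
For $y_1<y_2$ in $Z_x$, two such parts cover $Z\cap\{y_1<y<y_2\}$ up to a null set, so $(y_2-y_1)\eps/M\le C\eps^2$.
The variables can be interchanged, and we obtain
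\begin{equation}\label{diam}
\operatorname{diam}Z_x\le C_1\eps<1,\qquad \operatorname{diam}Z^y\le C_1\eps .
\end{equation}
In particular, the sections of $Z$ project injectively to $\T$. Consequently
\begin{equation}\label{sections}
|W_x|\le\eps f(x)\le|Z_x|,\qquad |W^y|\le\eps g(y)\le|Z^y|
\end{equation}
for all $x,y$, with equalities almost everywhere.

\emph{Step 3: a gradient bound.}
Let $(x,y)\in Z$ and $J=[x-2C_1\eps,x+2C_1\eps]$. Since $Z$ is closed, $Z^{y'}\subset J$ for all $y'$ near $y$.
For these $y'$, \eqref{sections} says that
$$
v(y')=Q\bigl((c(\cdot,y')-u)|_J,\ \eps g(y')\bigr).
$$
On $J$ the function $c(\cdot,y')-c(\cdot,y)$ differs from its value at $x$ by at most $C\eps|y'-y|$.
So \eqref{quant} yields $|\varphi(x,y')-\varphi(x,y)|\le C\eps|y'-y|$. Thus
\begin{equation}\label{grad}
|\varphi_y(x,y)|\le C\eps\quad\text{if $(x,y)\in Z$ and $v'(y)$ exists.}
\end{equation}

\emph{Step 4: the edges.}
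Put $a(x)=\min Z_x$ and $b(x)=\max Z_x$. Then $a<b<a+1$, and $\varphi=0$ on both graphs.
Call $x'$ regular if $|W_{x'}|=\eps f(x')$. Let $x<x'\le x+1$ with $x'$ regular, and let $y_1=\inf W_{x'}$, $y_2=\sup W_{x'}$.
The function $d(y)=\varphi(x',y)-\varphi(x,y)$ is increasing, with derivative at least $(x'-x)/C$ on $[y_1,y_2]$.

We claim that $d(y_2)>0$. Otherwise $W_{x'}\subset W_x$, and since $y_2-y_1\ge\eps/M$,
$$
\varphi(x,y_1)=-d(y_1)\ge\eps(x'-x)/C .
$$
By \eqref{grad}, $W_x$ then also contains an interval of length $(x'-x)/C$ below $y_1$. Hence $\eps f(x)\ge\eps f(x')+(x'-x)/C$,
which contradicts \eqref{M} for small $\eps$. This proves the claim.

For $y\ge y_2$ we now have $\varphi(x,y)=\varphi(x',y)-d(y)<0$. Therefore
\begin{equation}\label{mono}
b(x)<\sup W_{x'}\le b(x').
\end{equation}
Regular points are dense and $b$ is upper semicontinuous, so $b$ is strictly increasing on $\R$.
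Our assumptions are invariant under $(x,y)\mapsto(-x,-y)$ and $(x,y)\mapsto(y,x)$.
Hence $a$ and the functions $l(y)=\min Z^y$ and $\max Z^y$ are strictly increasing too.

Clearly $l(b(x))\le x$, and a strict inequality would contradict the strict monotonicity of $b$. In the same way $b(l(y))=y$.
So $b$ is an increasing bijection of $\R$, and therefore a lift. The same holds for $a$.
By \eqref{mono} and continuity, $b(x')=\sup W_{x'}$ at regular points. Thus the graph of $b$, and likewise that of $a$, lies in $\overline W$.

\emph{Step 5: continuity.}
By \eqref{diam} we have $c=h$ on $W$, so $W$ is the part of $\{c=h\}$ lying over $W_K$.
Hence $a$ and $b$ do not depend on the choice of the potentials.

Let $(K_n,f_n,g_n)\to(K,f,g)$. Every subsequence has a further subsequence along which the potentials converge uniformly,
and the limit solves \eqref{fixed} by \eqref{quant}. Along it, $\limsup b_n(x)\le b(x)$ and $\liminf b_n(x)\ge\sup W_x$.
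So $b_n\to b$ at regular points, and then uniformly, because these functions are lifts. The same argument applies to $a$.
\end{proof}

The projection of $A$ to $\T^2$ is a closed annulus whose boundary lies in $\operatorname{supp}\sigma_K$.
We call the components of the complement of $\operatorname{supp}\sigma_K$ in this annulus the \emph{holes}.
They are open, and they are present exactly when $\T^2\setminus\operatorname{supp}\sigma_K$ is disconnected.
Since $|\overline W\setminus W|=0$, their total area is
$$
H(K)=\int_0^1(b-a)\,dx-\frac1K .
$$
This quantity is continuous in $(K,f,g)$. In particular, the set
$$
\mathcal P=\{K>K_0\colon H(K)>0\}
$$
of capacities with holes is open. The rotation number of the lift $S_K=a^{-1}\circ b$ is also continuous in $(K,f,g)$.

Suppose that $H(K)=0$. Then the marginal conditions read
$$
b-a=\eps f,\qquad a^{-1}-b^{-1}=\eps g .
$$
They say that for every $x$ the points $x_i=S_K^i(x)$, $y_i=b(x_i)=a(x_{i+1})$ form an orbit of the map \eqref{map}.
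So the graph of $b$ is an invariant curve of this map, which preserves area as a composition of two shears.
Call an orbit $(p,q)$-periodic if $(x_q,y_q)=(x_0+p,y_0+p)$. Since $\varphi$ vanishes at $(x_i,y_i)$ and $(x_{i+1},y_i)$,
every such orbit on the graph of $b$ satisfies
\begin{equation}\label{cycle}
\sum_{i=0}^{q-1}c(x_i,y_i)=\sum_{i=0}^{q-1}c(x_{i+1},y_i).
\end{equation}
This is the cycle identity that characterizes degenerate costs in \cite{P}. Here it holds on the boundary of the optimal set.

The next two theorems use Propositions \ref{prop_kam} and \ref{prop_periodic}, whose proofs are independent of the results of this section.

\begin{theorem}{\rm (Analytic annuli)}\label{th_kam}
Let $f$ and $g$ be positive real analytic probability densities on $\T$, and let $0<\gamma<1$.
There are a constant $C$ and a set $\mathcal K\subset(K_0,\infty)$ with the following properties.

{\rm 1)} For $K\in\mathcal K$ there are analytic potentials, and $\operatorname{supp}\sigma_K$ is the projection of
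$$
\{(X(\theta),Y(\theta'))\colon|\theta-\theta'|\le\omega/2\},
$$
where $X$ and $Y$ are analytic lifts with positive derivatives. In particular, there are no holes and the boundary consists of two analytic curves.
The number $\omega$ is the rotation number of $S_K$, and different $K\in\mathcal K$ give different $\omega$.

{\rm 2)} $|(R,\infty)\setminus\mathcal K|\le Ce^{-R^\gamma}$ for all $R\ge K_0$.

{\rm 3)} $H(K)\le Ce^{-K^\gamma}$ for all $K\ge K_0$.
\end{theorem}

\begin{proof}
Fix $\beta\in(\gamma,1)$. Constants may now depend on $c,f,g,\beta$ and $\gamma$. Let
$$
\mathcal D=\{\omega>0\colon\operatorname{dist}(k\omega,\mathbb Z)\ge\omega e^{-k^\beta}\text{ for all integers }k\ge1\}.
$$
For a function $\psi$ write
$$
\psi_\pm(\theta)=\psi(\theta\pm\omega/2),\qquad D\psi=\frac{\psi_+-\psi_-}{\omega},\qquad \langle\psi\rangle=\int_0^1\psi\,d\theta .
$$
The operator $D$ multiplies the $k$th Fourier coefficient by $2i\sin(\pi k\omega)/\omega$.
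For $\omega\in\mathcal D$ and $k\ne0$ this number has modulus at least $e^{-|k|^\beta}$.
Consider the following system for lifts $X,Y$ and a number $\lambda$:
\begin{equation}\label{system}
DX=\lambda g(Y),\qquad DY=\lambda f(X),\qquad \langle G\rangle=0,
\end{equation}
where $G=\bigl(c(X_+,Y)-c(X_-,Y)\bigr)/\omega$.

By Proposition \ref{prop_kam}, this system has an analytic solution for all small $\omega\in\mathcal D$, and $\lambda$ is a Lipschitz function of $\omega$.
As $\omega\to0$, the solution converges in a fixed complex strip to $(X_0,T\circ X_0,\lambda_0)$.
Here $X_0$ and $T$ are analytic lifts with positive derivatives, and $\lambda_0>0$.
Extend $\lambda$ to a Lipschitz function on $[0,\omega_0]$. If $\omega_0$ is small, $\omega\mapsto\omega\lambda(\omega)$ is increasing and bi-Lipschitz. Put
$$
\mathcal K=\{1/(\omega\lambda(\omega))\colon\omega\in\mathcal D\cap(0,\omega_0)\}.
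$$

1) Let $K\in\mathcal K$, so that $\eps=\omega\lambda$, and let
$$
B=\{(X(\theta),Y(\theta'))\colon|\theta-\theta'|<\omega/2\}.
$$
By the first two equations in \eqref{system}, $|B_x|=\eps f(x)$ and $|B^y|=\eps g(y)$.
By the third, there is an analytic periodic function $U$ with $DU=G$ and $\langle U\rangle=0$. Define analytic periodic functions $u,v$ by
$$
u(X)=U,\qquad v(Y)=c(X_+,Y)-U_+=c(X_-,Y)-U_- .
$$
Then $\varphi=u+v-c$ vanishes at both ends of every horizontal section of $B$.

Dominated convergence in the Fourier series shows that, as $\omega\to0$, $u$ tends in $C^2$ to a function $u_0$ with $u_0'(x)=c_x(x,T(x))$.
On the graph of $T$ we have $u_0''-c_{xx}=c_{xy}T'<0$. Since $B$ shrinks to this graph, $\varphi_{xx}<0$ on $\overline B$ if $\omega_0$ is small.
Hence $\varphi>0$ in $B$, $\varphi_x>0$ on the upper edge of $B$, and $\varphi_x<0$ on the lower edge.

Since $\varphi_{xy}>0$, we have $\varphi_x>0$ everywhere above the upper edge.
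Moving to the right from such a point we reach this edge, where $\varphi=0$. So $\varphi<0$ above $\overline B$, and similarly below it.
Thus $B=\{\varphi>0\}$, and $B$ projects onto $\{u+v>h\}$. Its sections are intervals of length less than $1$.
Therefore $u,v$ are potentials, $c=h$ on $B$, and $\overline B=\overline W=A$. Finally, $S_K(X(\theta))=X(\theta+\omega)$.

2) Let $t$ be small and $\omega\in(0,t)\setminus\mathcal D$. Then $|k\omega-j|<\omega e^{-k^\beta}$ for some integers $k\ge1$ and $j$.
This forces $1\le j\le k$ and $k>1/t-1$. Hence
$$
|(0,t)\setminus\mathcal D|\le2\sum_{k>1/t-1}e^{-k^\beta}\le C\exp(-t^{-\beta}/C).
$$
Since $\omega\mapsto\omega\lambda(\omega)$ is bi-Lipschitz, $|(R,2R]\setminus\mathcal K|\le CR^2\exp(-R^\beta/C)$ for large $R$.
Summing over dyadic intervals gives 2).

3) Let $K$ be large. Call a quantity \emph{negligible} if it is at most $C\exp(-K^\beta/C)$.
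By the last estimate, there is $\tilde K\in\mathcal K$ such that $K-\tilde K$ is positive and negligible.
Mark the objects constructed in 1) for $\tilde K$ with a tilde, and let $\varphi,W,a,b$ be given for $K$ by Theorem \ref{th_structure}.
Areas and integrals are taken over the set $\{0\le x\le1,\ |x-y|\le R_0\}$.

The plan $\sigma_{\tilde K}$ is admissible for $K$. Hence $K\int_W\tilde\varphi\ge\tilde K\int_{\tilde B}\tilde\varphi$, and
$$
\int_{W\triangle\tilde B}|\tilde\varphi|=\int_{\tilde B}\tilde\varphi-\int_W\tilde\varphi\le C(K-\tilde K).
$$
We use a standard sublevel set argument, cf.\ \cite{CCW}. For $E=\{|\tilde\varphi|\le t\}$, formula \eqref{rect} gives $|E_x\cap E_{x'}|\le Ct/|x-x'|$.
By the Cauchy--Schwarz inequality,
$$
|E|^2\le C\iint|E_x\cap E_{x'}|\,dx\,dx'\le C\sqrt t .
$$
Taking $t=(K-\tilde K)^{1/2}$, we see that $|W\triangle\tilde B|$ is negligible.

Choose a negligible $\rho>0$ such that a quarter of a disc of radius $\rho$ has area greater than $|W\triangle\tilde B|$.
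At a point on or above the graph of $\tilde b$, the upper left quarter disc misses $\tilde B$, so it contains a point outside $W$.
Since $\varphi$ is Lipschitz near the strip, $\varphi\le C\rho$ at all such points of the strip.
At a point of the graph of $\tilde b$, the lower right quarter disc lies in $\tilde B$, because $\rho=o(1/K)$ and the edges of $\tilde B$ are uniformly bi-Lipschitz graphs.
So $\varphi\ge-C\rho$ on the graph of $\tilde b$.

Suppose that $b(x)=\tilde b(x)+2d$ with $d>0$. Put $y=\tilde b(x)+d$, $y'=b(x)$ and $x'=\tilde b^{-1}(y)\ge x+d/C$.
The left side of \eqref{rect} is at most $C\rho$, and the right side is at least $d^2/C$.
Hence $\max(b-\tilde b)$ is negligible, and similarly $\max(\tilde a-a)$. Since $\int_0^1(\tilde b-\tilde a)\,dx=1/\tilde K$, the area $H(K)$ is negligible.
\end{proof}

For $r>0$ let $\mathcal M_r$ be the set of pairs of positive probability densities on $\T$ that extend holomorphically to
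$\{|\operatorname{Im}x|<r\}$ and continuously to its closure. With the uniform norm on this strip, $\mathcal M_r$ is a Baire space.

\begin{theorem}{\rm (Instability)}\label{th_holes}
All but countably many points of $\mathcal K$ belong to the closure of $\mathcal P$ in each of the following cases.

{\rm 1)} The densities $f$ and $g_0$ are positive non-constant trigonometric polynomials and $g=g_0(\cdot-s)$,
where $s$ lies outside a countable set depending on $c,f,g_0$.

{\rm 2)} The pair $(f,g)$ belongs to a certain residual subset of $\mathcal M_r$, where $r>0$ is arbitrary.

In these cases both $\mathcal P$ and $(K_0,\infty)\setminus\partial\mathcal P$ have finite measure.
\end{theorem}

\begin{proof}
It suffices to establish the following property:
\begin{itemize}
\item[$(*)$] if $K_0\le K_1<K_2$ and $H=0$ on $[K_1,K_2]$, then $S_{K_1}$ and $S_{K_2}$ have the same rotation number.
\end{itemize}
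Indeed, by $(*)$ and Theorem \ref{th_kam}, each component of $(K_0,\infty)\setminus\overline{\mathcal P}$ contains at most one point of $\mathcal K$.
The last assertion then follows because $\mathcal K\cap\mathcal P=\varnothing$.

1) Let $s$ lie outside the countable set given by Proposition \ref{prop_periodic}.
If $(*)$ fails, choose a rational number $p/q$ strictly between the two rotation numbers.
For every $x$, the continuous function $K\mapsto S_K^q(x)-x-p$ has opposite signs at $K_1$ and $K_2$, so it vanishes at some intermediate $K$.
For this $K$ the point $(x,b(x))$ lies on a $(p,q)$-periodic orbit of \eqref{map} satisfying \eqref{cycle}.
Since $x$ is arbitrary, there are uncountably many pairs consisting of a capacity and such an orbit. This contradicts Proposition \ref{prop_periodic}.

2) Fix positive integers $M,n$ and rational numbers $K_2>K_1\ge K_0(c,M)$. Consider the pairs in $\mathcal M_r$ that satisfy \eqref{M},
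have $H=0$ on $[K_1,K_2]$, and have rotation numbers at $K_1$ and $K_2$ differing by at least $1/n$.
By Theorem \ref{th_structure} they form a closed set. This set contains none of the pairs treated in 1), and those pairs are dense in $\mathcal M_r$.
So it is nowhere dense. Outside the union of these countably many sets, $(*)$ holds for rational $K_1,K_2$, and then for all $K_1,K_2$ by continuity.
\end{proof}

Theorems \ref{th_structure} and \ref{th_kam} carry over to $\eta=\eta_1\otimes\eta_2$, where $\eta_1$ and $\eta_2$ are probability measures with positive analytic densities.
Their distribution functions, taken as new coordinates, turn $\eta$ into Lebesgue measure and preserve the assumptions on $c$.
For analytic marginals this covers the constraint $\sigma\le K\,\mu\otimes\nu$.

We do not know whether, for analytic data, the holes are finite in number, or how regular their boundaries are.
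We also do not treat small capacities, or the example on an interval posed in \cite[Example 1.2]{KM1}.

\section{Invariant curves and periodic orbits of the associated map}

Let $f$ and $g$ be positive analytic probability densities, and let $0<\beta<1$.
We keep the notation $\mathcal D$, $D$, $\psi_\pm$, $\langle\cdot\rangle$ and $G$ from the proof of Theorem \ref{th_kam}.
For $z=(X,Y,\lambda)$ put
$$
E_\omega(z)=(E_1,E_2,E_3)=\bigl(DX-\lambda g(Y),\ DY-\lambda f(X),\ \langle G\rangle\bigr).
$$
The formulas
\begin{equation}\label{average}
\begin{aligned}
D\psi(\theta)&=\int_{-1/2}^{1/2}\psi'(\theta+t\omega)\,dt,\\
G(\theta)&=\int_{-1/2}^{1/2}c_x\bigl(X(\theta+t\omega),Y(\theta)\bigr)X'(\theta+t\omega)\,dt
\end{aligned}
\end{equation}
define $E_\omega$ for $\omega=0$ as well. The first formula gives $\langle Y'DX\rangle=\langle X'DY\rangle$.
Since $\langle Y'g(Y)\rangle=\langle X'f(X)\rangle=1$, we always have
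\begin{equation}\label{exact}
\langle Y'E_1\rangle=\langle X'E_2\rangle .
\end{equation}

For $\omega=0$ a solution comes from the unconstrained problem, cf.\ \cite{DSS}.
Let $\Psi_f,\Psi_g$ be primitives of $f,g$, and let $T_t=\Psi_g^{-1}(\Psi_f+t)$, so that $g(T_t)T_t'=f$.
The function $t\mapsto\int_0^1c(x,T_t)f\,dx$ tends to $+\infty$ as $|t|\to\infty$. Its derivative is
$$
\int_0^1c_y(x,T_t)T_t'\,dx=-\int_0^1c_x(x,T_t)\,dx .
$$
Let $T$ be the lift $T_t$ at a minimum point, and put
$$
\lambda_0=\int_0^1\frac{dx}{g(T(x))},\qquad X_0'=\lambda_0\,g(T(X_0)),\quad X_0(0)=0,\qquad Y_0=T\circ X_0 .
$$
Then $X_0$ and $Y_0$ are analytic lifts, $Y_0'=\lambda_0f(X_0)$, and $z_0=(X_0,Y_0,\lambda_0)$ solves $E_\omega(z)=0$ for $\omega=0$.

All functions below are holomorphic in a strip $\{|\operatorname{Im}\theta|<r\}$ and real on $\R$. We write $|\cdot|_r$ for the supremum norm in this strip.
For an increment $\dot z=(\dot X,\dot Y,\dot\lambda)$ with periodic $\dot X,\dot Y$, let
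$$
\|\dot z\|_r=\max\bigl\{|\dot\lambda|,\ |\dot X^{(j)}|_r,\ |\dot Y^{(j)}|_r\colon j=0,1,2\bigr\}.
$$
We call $\dot z$ normalized if $\langle\dot X\rangle=0$.

Choose $r_0\in(0,1)$, and then $\delta$ and $\omega_0$, so small that the following holds uniformly for
$r\le4r_0$, $\|z-z_0\|_r\le\delta$ and $0\le\omega\le\omega_0$.
The functions $1/X'$ and $1/Y'$ are bounded. As a map from the norm $\|\cdot\|_r$ to the norm $|\cdot|_r$,
$E_\omega$ has a bounded second derivative in $z$ and is Lipschitz in $\omega$. This is possible by \eqref{average} and the analyticity of $c,f,g$.

We denote by $\Gamma(\tau)$ any function of the form $\exp(C\tau^{-\beta/(1-\beta)})$, $0<\tau\le1$, with $C$ independent of $\omega,z$ and $r$.
If $\omega\in\mathcal D$ and $\langle\psi\rangle=0$, the equation $DU=\psi$ has a unique periodic solution $U=D^{-1}\psi$ of mean zero, and
\begin{equation}\label{inverse}
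|D^{-1}\psi|_{r-\tau}\le|\psi|_r\sum_{k\ne0}e^{|k|^\beta-2\pi|k|\tau}\le\Gamma(\tau)|\psi|_r .
\end{equation}

Write $\dot X=X'\xi$ and $\dot Y=Y'\zeta$. We have $\lambda g'(Y)Y'=DX'-E_1'$ and $\lambda f'(X)X'=DY'-E_2'$.
Hence the derivative of $E_\omega$ at $z$ is
\begin{equation}\label{derivative}
dE_\omega(z)\dot z=\mathcal L\dot z+(E_1'\zeta,\ E_2'\xi,\ 0),
\end{equation}
where
\begin{align*}
\mathcal L_1\dot z&=D(X'\xi)-(DX')\zeta-\dot\lambda g(Y),\\
\mathcal L_2\dot z&=D(Y'\zeta)-(DY')\xi-\dot\lambda f(X),\\
\mathcal L_3\dot z&=\Bigl\langle\frac{c_y(X_+,Y)-c_y(X_-,Y)}{\omega}\,Y'\zeta-\frac{c_x(X,Y_+)-c_x(X,Y_-)}{\omega}\,X'\xi\Bigr\rangle .
\end{align*}

\begin{proposition}\label{prop_linear}
Let $\delta$ and $\omega_0$ be sufficiently small. Let $\omega\in\mathcal D\cap(0,\omega_0)$, $2r_0\le r\le4r_0$ and $\|z-z_0\|_r\le\delta$.
Given $e=(e_1,e_2,e_3)$ with $|e|_r<\infty$, the equation $\mathcal L\dot z=e$ is solvable if and only if $\langle Y'e_1\rangle=\langle X'e_2\rangle$.
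Its normalized solution is then unique, and
$$
\|\dot z\|_{r-\tau}\le\Gamma(\tau)|e|_r,\qquad 0<\tau\le r_0 .
$$
\end{proposition}

\begin{proof}
Put
\begin{gather*}
p_1=Y'\bigl(e_1+\dot\lambda g(Y)\bigr),\qquad p_2=X'\bigl(e_2+\dot\lambda f(X)\bigr),\\
w=Y'X'_+(\xi_+-\zeta),\qquad \tilde w=Y'X'_-(\xi_--\zeta).
\end{gather*}
After multiplication by $\omega Y'$ and $\omega X'$, the first two equations become
$$
w-\tilde w=\omega p_1,\qquad w_--\tilde w_+=\omega p_2 .
$$
Eliminating $\tilde w$, we obtain the equivalent triangular system
\begin{equation}\label{triangular}
Dw=(p_1)_+-p_2,\qquad D\xi=\chi,\qquad \zeta=\xi_+-\frac{w}{Y'X'_+},
\end{equation}
where
$$
\chi=\frac{p_1}{Y'X'_-}+\frac{w}{Y'}\,D\Bigl(\frac1{X'}\Bigr).
$$
The mean of $(p_1)_+-p_2$ equals $\langle Y'e_1\rangle-\langle X'e_2\rangle$, so the stated condition is necessary.

Assume that it holds. For arbitrary real numbers $m$ and $\dot\lambda$, put
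$$
w=m+D^{-1}\bigl((p_1)_+-p_2\bigr),\qquad \xi=D^{-1}(\chi-\langle\chi\rangle)+\mathrm{const},
$$
with the constant fixed by $\langle X'\xi\rangle=0$, and define $\zeta$ by \eqref{triangular}.
The resulting $\dot z$ is linear in $(e_1,e_2,m,\dot\lambda)$. By \eqref{inverse} and Cauchy's estimates,
$$
\|\dot z\|_{r-\tau}\le\Gamma(\tau)\bigl(|e|_r+|m|+|\dot\lambda|\bigr).
$$
The normalized solutions of $\mathcal L\dot z=e$ are exactly those of these increments for which
$$
\langle\chi\rangle=0,\qquad \mathcal L_3\dot z=e_3 .
$$
These are two linear equations for $(\dot\lambda,m)$, with right sides bounded by $\Gamma(\tau)|e|_r$.
It remains to show that their matrix has a uniformly bounded inverse.

To find the limit of this matrix, take $e=0$, fix $(\dot\lambda,m)$, and let $\omega\to0$ and $\|z-z_0\|_{2r_0}\to0$.
Since $Y_0'g(Y_0)=X_0'f(X_0)$, we have $(p_1)_+-p_2\to0$. By \eqref{inverse}, $|w-m|_{r_0}\to0$, and $\xi,\xi'$ stay bounded on $\R$.
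Hence $\zeta-\xi\to-m/(X_0'Y_0')$ uniformly on $\R$, and
$$
\langle\chi\rangle\to\frac{\dot\lambda}{\lambda_0}+m\Bigl\langle\frac{(1/X_0')'}{Y_0'}\Bigr\rangle,\qquad
\mathcal L_3\dot z\to-m\,\langle c_{xy}(X_0,Y_0)\rangle .
$$
The limit matrix is triangular, and it is invertible because $c_{xy}<0$.
\end{proof}

\begin{proposition}\label{prop_kam}
There are $\omega_0>0$ and $C$ such that for every $\omega\in\mathcal D\cap(0,\omega_0)$ the system \eqref{system} has a solution $z(\omega)$ with
$\|z(\omega)-z_0\|_{3r_0}\le C\omega$. Moreover, $|\lambda(\omega)-\lambda(\tilde\omega)|\le C|\omega-\tilde\omega|$
for all $\omega,\tilde\omega\in\mathcal D\cap(0,\omega_0)$.
\end{proposition}

\begin{proof}
Let $\tau_n=r_0/(2(n+1)^2)$, $\rho_0=4r_0$ and $\rho_{n+1}=\rho_n-\tau_n$, so that $\rho_n>3r_0$.
Starting from $z_0$, put $z_{n+1}=z_n+\dot z_n$, where $\dot z_n$ is the normalized solution of $\mathcal L\dot z_n=-E_\omega(z_n)$
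and $\mathcal L$ is formed at $z_n$. By \eqref{exact}, Proposition \ref{prop_linear} applies as long as $\|z_n-z_0\|_{\rho_n}\le\delta$.

Let $d_n=|E_\omega(z_n)|_{\rho_n}$. Then $d_0\le C\omega$. While the iterates stay in this ball,
\eqref{derivative}, Taylor's formula and Cauchy's estimate for $E_1',E_2'$ give
$$
\|\dot z_n\|_{\rho_{n+1}}\le\Gamma_nd_n,\qquad d_{n+1}\le\Gamma_nd_n^2,\qquad \Gamma_n=\Gamma(\tau_n).
$$
The sequence $\Gamma_n$ increases and $\log\Gamma_n$ grows polynomially. Hence $\Lambda=\prod_{n\ge0}\Gamma_n^{2^{-n-1}}$ is finite, and
$$
\Gamma_nd_n\le d_0^{2^n}\prod_{j\ge0}\Gamma_j^{2^{n-j-1}}=(\Lambda d_0)^{2^n}.
$$
For small $\omega_0$ the sum of these bounds is at most $C\omega<\delta$. By induction the iteration never stops.
It converges in the norm $\|\cdot\|_{3r_0}$ to a solution $z(\omega)$ with the required bound.

The difference $\Delta=z(\tilde\omega)-z(\omega)$ is normalized. At $z(\omega)$ we have $dE_\omega=\mathcal L$, and
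$|E_\omega(z(\tilde\omega))|_{2r_0}\le C|\omega-\tilde\omega|$. Therefore
$$
|\mathcal L\Delta|_{2r_0}\le C|\omega-\tilde\omega|+C\|\Delta\|_{2r_0}^2 .
$$
Proposition \ref{prop_linear} and the three lines theorem give
$$
\|\Delta\|_{r_0}\le C|\omega-\tilde\omega|+C\|\Delta\|_{r_0}\|\Delta\|_{3r_0}.
$$
Since $\|\Delta\|_{3r_0}\le C\omega_0$, the last term is absorbed by the left side when $\omega_0$ is small.
\end{proof}

We turn to periodic orbits.

\begin{proposition}\label{prop_periodic}
Let $f$ and $g_0$ be positive non-constant trigonometric polynomials. For all $s\in\R$ outside a countable set the following holds with $g=g_0(\cdot-s)$.
For any integers $p$ and $q\ge1$, there are at most countably many triples $(K,x_0,y_0)\in(0,\infty)\times\R^2$ such that
the orbit of $(x_0,y_0)$ under \eqref{map} is $(p,q)$-periodic and satisfies \eqref{cycle}.
\end{proposition}

\begin{proof}
It suffices to treat one pair $(p,q)$. After translating the second coordinate by $s$, the conditions on
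$w=(x_0,y_0,\dots,x_{q-1},y_{q-1})$ become
\begin{gather}
x_{i+1}-x_i=\eps g_0(y_i),\qquad y_{i+1}-y_i=\eps f(x_{i+1}),\qquad 0\le i<q,\label{orbit}\\
\sum_{i=0}^{q-1}\bigl(c(x_{i+1},y_i+s)-c(x_i,y_i+s)\bigr)=0,\label{balance}
\end{gather}
where $x_q=x_0+p$ and $y_q=y_0+p$.

Fix $\eps>0$, and let $V\subset\mathbb C^{2q}$ be the analytic set of complex solutions of \eqref{orbit}. We show that $V$ is discrete.
A non-constant real trigonometric polynomial grows at least exponentially in the modulus of the imaginary part of its argument, uniformly in the real part.
So \eqref{orbit} implies $|\operatorname{Im}w|\le C\log(2+|w|)$ on $V$. Consequently
$$
\Bigl|\exp\Bigl(-\sum_jw_j^2\Bigr)\Bigr|=\exp\bigl(2|\operatorname{Im}w|^2-|w|^2\bigr)\to0\quad\text{as $|w|\to\infty$ in $V$}.
$$
This modulus attains a positive maximum on each irreducible component of $V$.
By the maximum principle it is constant there, so the component is compact.
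A compact irreducible analytic subset of $\mathbb C^{2q}$ is a point (see \cite{Ch} for both facts). Hence $V$ is discrete.

The real solutions $(\eps,w,s)$ of \eqref{orbit}--\eqref{balance} with $\eps>0$ form a real analytic set.
It is a countable union of connected analytic submanifolds (see \cite{BM}).
Since $x_{i+1}>x_i$ and $c_{xy}<0$, the sum in \eqref{balance} is strictly decreasing in $s$.
Thus each $\eps$ corresponds to at most countably many $(w,s)$, and these submanifolds are points or curves.
On each of them the analytic function $s$ is either constant or has countable level sets.
It remains to exclude the countably many constant values.
\end{proof}

When one marginal is uniform, the resonances can be located explicitly.

\begin{example}\label{ex_rational}
{\rm
Let $f=1$, let $g$ satisfy \eqref{M}, and let $K\ge K_0$. Denote the Fourier coefficients of $g$ by $\hat g(k)$.
We show that, for every cost in our class and all positive integers $k,j$,
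\begin{equation}\label{lower}
2KH(K)\ge|\hat g(k)|-\Bigl|1-\frac{jK}{k}\Bigr| .
\end{equation}

By \eqref{sections}, the functions $b-a-\eps$ and $a^{-1}-b^{-1}-\eps g$ are nonnegative, and each has integral $H(K)$ over a period.
Computing the area between the graphs of $a+\eps$ and $b$ by horizontal sections, we see that the same is true of $a^{-1}(\cdot-\eps)-b^{-1}$.
Hence the function $\psi=a^{-1}-a^{-1}(\cdot-\eps)$ satisfies
$$
\|\psi-\eps g\|_{L^1(\T)}\le2H(K).
$$
But $\psi$ is the convolution of the indicator of $[0,\eps)$ with the probability measure $d(a^{-1})$ on $\T$. Therefore
$$
|\hat\psi(k)|\le\frac{|\sin\pi k\eps|}{\pi k}\le\Bigl|\eps-\frac jk\Bigr|,
$$
and \eqref{lower} follows.

Now let $g(y)=3/(5-4\cos2\pi y)$, so that $\hat g(k)=2^{-|k|}$. By \eqref{lower}, \emph{every rational capacity $K=k/j\ge K_0$ produces holes}.
So $\mathcal P$ is open and dense in $(K_0,\infty)$, although it has finite measure by Theorem \ref{th_kam}.
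For large integers $k$ we also obtain
$$
H(k)\ge\frac{2^{-k-1}}{k},\qquad (k-k2^{-k},\ k+k2^{-k})\subset\mathcal P .
$$
Hence neither estimate in Theorem \ref{th_kam} holds with $\gamma>1$.
}
\end{example}

\begin{example}
{\rm
Theorem \ref{th_kam} fails for densities of class $C^1$. Let $f=1$ and
$$
g(y)=1+\delta\operatorname{Re}\sum_{k\ge1}k^{-7/4}e^{ik\log k}e^{2\pi iky}.
$$
The differentiated series is a Hardy--Littlewood series and converges uniformly \cite[Chapter V, \S4]{Z}.
So $g$ is a positive $C^1$ density for small $\delta>0$.
For any $K\ge K_0$, Dirichlet's theorem gives infinitely many pairs of positive integers $k,j$ with $|k/K-j|\le1/k$, that is, $|1-jK/k|\le K/k^2$.
Since $k^2|\hat g(k)|\to\infty$, inequality \eqref{lower} shows that holes are present for every $K\ge K_0$.
}
\end{example}

\end{document}
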